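\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\xs}{\mathbf{x}^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wb}{\overline{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Distributed Gradient Tracking With Lazy Weights: The Best Rate of Every Scalar Quadratic Instance up to a Universal Constant, and a Certificate for Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast Distributed Gradient Tracking can converge on a given network with given local curvatures. The consensus matrix $W$ is assumed symmetric and positive semidefinite. For every scalar quadratic problem, the smallest time constant attainable with a constant stepsize equals, up to universal factors,
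\[
\frac1{1-\sigma}+\|D^{1/2}W^{1/2}(I-W)^\dagger\|+\|D^{1/2}WD^{1/2}\|,
\]
where $\sigma$ is the second eigenvalue of $W$ and the diagonal matrix $D$ holds the curvatures divided by their mean. An explicit stepsize attains this order. The factors do not depend on the graph, the curvatures, or the number of agents. The upper bound extends to any dimension and to smooth convex local costs with a strongly convex average, together with an exact stability threshold. The extended bound is tight on every quadratic problem whose local Hessians dominate a fixed multiple of their mean, with a constant that depends on this multiple and on the dimension. Finally, an adaptive rule that knows no problem parameter attains the upper bound, apart from an additive search cost, using occasional network-wide scalar sums.
\end{abstract}

\section{Introduction}
Distributed gradient tracking (DGT)~\cite{next,augdgm,diging,quli} solves network optimization problems exactly with a constant stepsize. Its speed depends on the stepsize, on the network, and on how curvature is spread among the agents. Most analyses reduce these data to a condition number $\kappa$ and a mixing parameter $\sigma$. For instance, Xu et al.~\cite{abc} obtain the time constant $O(\max\{\kappa,(1-\sigma)^{-2}\})$ for a variant with lazy weights and strongly convex local costs. Semidefinite programs give numerical worst-case bounds~\cite{svl,pep}. Recently, Tian, Chai, and Xu~\cite{tcx} found the exact optimal worst-case rates of two variants, over all graphs with a given $\sigma$ and all costs with common curvature bounds. Finer data have also been used, namely Hessian similarity in~\cite{sonata} and the whole network spectrum in the noise analysis of~\cite{acs}. These results do not say how fast a \emph{given} heterogeneous instance can be solved.

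Wang, Ballotta, Carli, Iannelli, Cao, and Schenato~\cite{wang} pose this question for scalar quadratic costs. They solve it for complete graphs and, when the second eigenvalue is dominant, for equal curvatures. Otherwise the curvature and consensus matrices need not commute, and the dynamics do not split into modes. They therefore optimize a certificate that depends on $\sigma$ and on the largest relative deviation $\eta$ of a curvature from the mean. They leave general vector and nonquadratic costs to future work.

\subsubsection*{Contribution}
For positive semidefinite consensus matrices, we solve the problem of~\cite{wang} on every instance, up to a universal factor in the time constant. The answer depends on how much curvature is carried by the slowly mixing modes of the network.

First, we prove a convergence certificate and an exact stability threshold for convex local costs in any dimension (Theorem~\ref{thm:upper}). Only the average cost must be strongly convex, and each agent has its own smoothness matrix.

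Second, we prove a lower bound for each individual quadratic instance and every stepsize (Theorem~\ref{thm:lower}). It matches the optimized certificate on all scalar quadratics. In higher dimension it matches whenever each local Hessian dominates a fixed multiple of the mean, with a dimension-dependent constant (Theorem~\ref{thm:main}). The difficulty is that the DGT matrix is not normal, so a slow transient does not imply a slow eigenvalue. We overcome it by a resolvent estimate that is uniform in the number of agents and rests on Levinson's log-log theorem.

Third, we give a parameter-free rule that attains the certified time constant using a few network-wide sums (Theorem~\ref{thm:adaptive}). Adaptive decentralized methods such as~\cite{wang,adgt,cks} come with convergence guarantees. On scalar quadratics, the present rule is also competitive with the best constant stepsize for the instance at hand.

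Two consequences illustrate the formula. On lazy rings and two-dimensional tori, the best time constant for scalar quadratics has order $(1-\sigma)^{-1}$ for \emph{all} curvatures. On other networks, exchanging the curvatures of two of the $N$ agents can change it by a factor of order $\sqrt N$, so no function of $(\sigma,\eta)$ describes it. Our lower bounds concern DGT with a common constant stepsize. They do not apply to accelerated methods such as~\cite{scaman}.

\textit{Organization:}
Section~II states the problem. Section~III derives the certificate, and Section~IV proves its optimality. Section~V presents the adaptive rule. Section~VI evaluates the formula in special regimes, and Section~VII concludes. The resolvent estimate is proved in the Appendix.

\section{Setup and Problem Formulation}
\subsection{Optimization Setting and Gradient Tracking Algorithm}
A network of $N\ge2$ agents minimizes $f=\frac1N\sum_if_i$ over $\mathbb R^d$, communicating through a matrix $W$.

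\begin{assumption}\label{ass:W}
$W$ is symmetric, doubly stochastic, and positive semidefinite. Its second largest eigenvalue is $\sigma<1$.
\end{assumption}
We call such weights \emph{lazy}. If $W'$ is symmetric and doubly stochastic on a connected graph, then $(I+W')/2$ is lazy.

\begin{assumption}\label{ass:f}
Each $f_i$ is differentiable and convex, and $\frac12x^\top H_ix-f_i(x)$ is convex for a symmetric $H_i\succeq0$. The average $f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}
Write $\bar H=\frac1N\sum_iH_i$ and $H=\diag(H_1,\dots,H_N)$. A \emph{quadratic instance} has $f_i(x)=\frac12x^\top H_ix-b_i^\top x$ and $\mu=\lambda_{\min}(\bar H)>0$. It is \emph{scalar} if $d=1$. In that case we write $h_i$ for $H_i$, $\bar h$ for $\bar H$, and $D=H/\bar h$.

Matrices of size $N$ act on stacked vectors through the Kronecker product with $I_d$. We use
\begin{gather*}
L=I-W,\quad \gamma=1-\sigma,\quad S=W^{1/2},\quad \Wb=\tfrac12(I+W),\\
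P=\tfrac1N\mathbf 1\mathbf 1^\top,\qquad \Pi=I-P.
\end{gather*}
Norms are Euclidean or spectral, $\|v\|_X^2=v^\top Xv$, and $L^\dagger$ is the pseudoinverse. Let $F(x)=\sum_if_i(x_i)$ and $\xs=\mathbf 1\otimes x^\star$, where $x^\star$ minimizes $f$. As in~\cite{wang}, DGT is
\begin{equation}\label{eq:dgt}
\begin{aligned}
x_{k+1}&=W(x_k-\alpha y_k),\\
y_{k+1}&=Wy_k+\nabla F(x_{k+1})-\nabla F(x_k).
\end{aligned}
\end{equation}
It is started with $Py_0=P\nabla F(x_0)$, for example with $y_0=\nabla F(x_0)$. This tracking condition is preserved by~\eqref{eq:dgt}.

\subsection{Problem Statement: The Best Time Constant}
Let $\rho(\alpha)$ be the supremum of $\limsup_k\|x_k-\xs\|^{1/k}$ over all such initializations. The \emph{time constant} is
\[
\tau(\alpha)=\frac1{1-\rho(\alpha)},
\]
with $\tau(\alpha)=\infty$ if $\rho(\alpha)\ge1$. For scalar quadratics, $\rho(\alpha)$ is the spectral radius minimized in~\cite[Problem~1]{wang}.

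\begin{problem}\label{prob}
Given $W$ and the costs, determine $\inf_{\alpha>0}\tau(\alpha)$ up to a constant factor, and find a stepsize that attains this order.
\end{problem}

Our answer uses two quantities that couple curvature and network:
\begin{equation}\label{eq:descriptors}
\Gamma=\|H^{1/2}SL^\dagger\|^2,\qquad
\bar\alpha=\frac{2}{\|H^{1/2}S\Wb^{-1}\|^2}.
\end{equation}
From them we form
\begin{align}
T(\alpha)&=\frac1{\alpha\mu}+\frac1\gamma+\alpha\Gamma,\label{eq:T}\\
\Theta&=\frac1\gamma+\sqrt{\frac\Gamma\mu}+\frac1{\bar\alpha\mu},\label{eq:Theta}\\
\widehat\alpha&=\min\Big\{\frac{\bar\alpha}2,\frac1{\sqrt{\mu\Gamma}}\Big\},\label{eq:ahat}
\end{align}
where $1/0=\infty$. Directly from these definitions,
\begin{equation}\label{eq:TTheta}
T(\widehat\alpha)\le2\Theta,\qquad \Theta\le\tfrac32T(\alpha)\quad\text{for }0<\alpha\le\bar\alpha .
\end{equation}
For a scalar quadratic instance, $\sqrt{\Gamma/\mu}=\|D^{1/2}SL^\dagger\|$. Since $\frac12I\preceq\Wb\preceq I$, the term $1/(\bar\alpha\mu)$ is within a factor $2$ of $\|D^{1/2}WD^{1/2}\|$. Thus $\Theta$ is within a factor $2$ of the expression in the abstract.

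Throughout, we set
\begin{equation}\label{eq:Q}
K=\alpha SHS,\qquad Q(s)=(sI+L)^2+sK .
\end{equation}

\begin{lemma}[Characteristic equation]\label{lem:char}
On a quadratic instance, if $Q(s)$ is singular at some complex $s\ne0$, then $\rho(\alpha)\ge|1+s|$.
\end{lemma}
\begin{IEEEproof}
The error $(x_k-\xs,y_k)$ evolves by the matrix
\[
\mathcal A=\begin{bmatrix}W&-\alpha W\\-HL&W-\alpha HW\end{bmatrix}.
\]
In $zI-\mathcal A$, subtract $H$ times the first block row from the second. The two upper blocks commute, so the determinant is $\det((zI-W)^2+\alpha(z-1)HW)$. This equals $\det Q(z-1)$ by Sylvester's identity, because $S$ commutes with $W$.

Hence $z=1+s\neq1$ is an eigenvalue, and we may assume $z\ne0$. Let $(a,b)$ be an eigenvector. The quantity $P(b-Ha)$ is conserved by $\mathcal A$, so it vanishes. This is the tracking condition in error coordinates. Also $a\ne0$, since otherwise $Wb=0$ and $zb=0$. The real or imaginary part of $(a,b)$ therefore gives a run with convergence factor $|z|$.
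\end{IEEEproof}

\section{Certified Constant Stepsize for Convex Costs}
Assumptions~\ref{ass:W} and~\ref{ass:f} hold in this section. We combine two functions of the iterates. One is an energy for the increments, in the spirit of the circle criterion~\cite{lrp,tcx}. The other is the Lagrangian of the known primal--dual form of DGT~\cite{abc}.

\subsection{Symmetrized Dynamics}
A \emph{state} is a pair $(u,y)$ such that $x=Wu$ satisfies $Py=P\nabla F(x)$. With $u_{k+1}=x_k-\alpha y_k$, every run of~\eqref{eq:dgt} consists of states from its first iteration on. Define
\[
\xi=Su,\quad p=L\xi,\quad q=\alpha Sy,\quad G(\xi)=\alpha F(S\xi).
\]
Then $x=S\xi$ and $Pq=P\nabla G(\xi)$. Both $G$ and $\frac12\|\cdot\|_K^2-G$ are convex. The \emph{residual}
\begin{equation}\label{eq:R}
R_\alpha=\|p\|^2+\|q\|^2=\ip{Lu}{Lx}+\alpha^2\ip{y}{Wy}
\end{equation}
is a sum of terms that the agents can compute locally.

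Put $v_k=\xi_{k+1}-\xi_k$ and $\phi_k=\nabla G(\xi_{k+1})-\nabla G(\xi_k)$. Then~\eqref{eq:dgt} gives $v_k=-p_k-q_k$ and
\begin{align}
q_{k+1}&=Wq_k+\phi_k,\label{eq:q}\\
p_{k+1}&=p_k+Lv_k=Wp_k-Lq_k,\label{eq:p}\\
v_{k+1}&=W^2v_k-Lp_{k+1}-\phi_k.\label{eq:v}
\end{align}
The last line uses $q_k=-p_{k+1}-Wv_k$. We have $\ip{\phi_k}{v_k}\ge0$ and, for every matrix $X$,
\begin{equation}\label{eq:coco}
\|X\phi_k\|^2\le\|XKX^\top\|\,\ip{\phi_k}{v_k}.
\end{equation}
Indeed, if $G$ is twice continuously differentiable, then $\phi_k=K'v_k$ with $0\preceq K'\preceq K$, which implies~\eqref{eq:coco}. The general case follows by mollification.

For a state, with $v=-p-q$, define
\begin{gather*}
\Phi(\xi)=G(\xi)-G(\xs)+\tfrac12\|\xi\|^2_{I-W^2},\\
w=-v-\nabla\Phi(\xi),\qquad J=\Phi(\xi)+\ip w\xi .
\end{gather*}

\begin{lemma}[Bounds at one state]\label{lem:state}
For every state and every $\alpha>0$, with $T=T(\alpha)$,
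\begin{gather}
\|x-\xs\|^2\le4T^2R_\alpha,\label{eq:err}\\
-T\|p\|(\|p\|+\|q\|)\le J\le2TR_\alpha.\label{eq:Jbound}
\end{gather}
\end{lemma}
\begin{IEEEproof}
Let
\begin{align*}
\Delta&=G(P\xi)-G(\xs),\\
B&=G(P\xi)-G(\xi)+\ip{\nabla G(\xi)}{\Pi\xi}.
\end{align*}
Strong convexity of $f$ gives $\Delta\ge\frac{\alpha\mu}2\|P\xi-\xs\|^2$. Since $\Pi\xi=L^\dagger p$, convexity and smoothness give $0\le B\le\frac12\alpha\Gamma\|p\|^2$. Convexity and the tracking condition give
\[
\Delta-B\le\ip{q}{P\xi-\xs}\le\frac{\|q\|^2}{\alpha\mu}+\frac\Delta2 .
\]
Therefore
\begin{equation}\label{eq:Delta}
\Delta\le\frac{2\|q\|^2}{\alpha\mu}+\alpha\Gamma\|p\|^2 .
\end{equation}
Now~\eqref{eq:err} follows from $\|x-\xs\|^2\le\gamma^{-2}\|p\|^2+2\Delta/(\alpha\mu)$.

The tracking condition also gives $Pw=0$, so $\ip w\xi=\ip w{\Pi\xi}$. Substituting $w$ and using $L-\frac12(I-W^2)=\frac12L^2$, we obtain
\[
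J=\Delta-B+\tfrac12\|p\|^2+\ip q{L^\dagger p}.
\]
Both bounds in~\eqref{eq:Jbound} follow from this identity, from~\eqref{eq:Delta}, and from $\|L^\dagger\|=1/\gamma\ge1$.
\end{IEEEproof}

\subsection{Convergence Certification}
Fix $\alpha<\bar\alpha$ and let $\omega=1-\alpha/\bar\alpha$. By~\eqref{eq:descriptors},
\begin{equation}\label{eq:margin}
K\preceq2(1-\omega)\Wb^2\preceq(1-\omega)(I+W^2).
\end{equation}
Along a run, write $R_k$ and $J_k$ for the values of $R_\alpha$ and $J$, and let
\[
E_k=\|v_k\|^2_{I-L^2/2}+\|p_{k+1}\|^2 .
\]

\begin{lemma}[Dissipation]\label{lem:diss}
We have $\frac14R_k\le E_k\le3R_k$ and
\begin{align}
E_{k+1}&\le E_k-2\omega\ip{\phi_k}{v_k},\label{eq:E}\\
J_{k+1}&\le J_k-\tfrac\omega2\|v_k\|^2+\|p_{k+1}\|^2.\label{eq:J}
\end{align}
\end{lemma}
\begin{IEEEproof}
The eigenvalues of $W$ lie in $[0,1]$, so~\eqref{eq:p} and convexity of the square give $\|p_{k+1}\|^2\le R_k$. Also $\|v_k\|^2\le2R_k$, hence $E_k\le3R_k$. Conversely,
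\begin{align*}
R_k&=\|p_{k+1}-Lv_k\|^2+\|p_{k+1}+Wv_k\|^2\\
&\le4\|p_{k+1}\|^2+2\|v_k\|^2\le4E_k .
\end{align*}

Put $a=v_k$ and $b=v_{k+1}$. Substitute $p_{k+2}=p_{k+1}+Lb$ and $Lp_{k+1}=W^2a-b-\phi_k$ to get
\begin{align*}
E_{k+1}-E_k={}&-\|a\|^2_{I-L^2/2}-\|b\|^2_{I-L^2/2}\\
&+2\ip a{W^2b}-2\ip b{\phi_k}\\
={}&-\|\Wb(a-b)\|^2-\tfrac14\|a+b\|^2_{L(I+3W)}\\
&+2\ip{a-b}{\phi_k}-2\ip a{\phi_k}\\
\le{}&\|\Wb^{-1}\phi_k\|^2-2\ip{v_k}{\phi_k}.
\end{align*}
Inequalities~\eqref{eq:coco} and~\eqref{eq:margin} now give~\eqref{eq:E}.

By~\eqref{eq:v}, $w_{k+1}-w_k=Lp_{k+1}$. Smoothness of $\Phi$ then yields
\begin{align*}
J_{k+1}-J_k&=\Phi(\xi_{k+1})-\Phi(\xi_k)+\ip{w_k}{v_k}+\|p_{k+1}\|^2\\
&\le-\|v_k\|^2+\tfrac12\|v_k\|^2_{I-W^2+K}+\|p_{k+1}\|^2 .
\end{align*}
With~\eqref{eq:margin}, this proves~\eqref{eq:J}.
\end{IEEEproof}

\begin{theorem}[Certificate and exact threshold]\label{thm:upper}
Let Assumptions~\ref{ass:W} and~\ref{ass:f} hold.

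(a) Let $0<\alpha<\bar\alpha$ and $M=10\,T(\alpha)/(1-\alpha/\bar\alpha)^2$. From every state,
\begin{equation}\label{eq:rate}
R_k\le\min\Big\{M\Big(1-\frac1M\Big)^k,\ \frac{12M}{k+1}\Big\}R_0 .
\end{equation}
Hence $\tau(\alpha)\le2M$. In particular, $\tau(\widehat\alpha)\le160\,\Theta$.

(b) If $\alpha\ge\bar\alpha$, then $\rho(\alpha)\ge1$ on the quadratic instance with Hessians $H_i$.
\end{theorem}
\begin{IEEEproof}
(a) Lemma~\ref{lem:diss} gives $\sum_k\ip{\phi_k}{v_k}\le3R_0/(2\omega)$, and $R_k\le12R_j$ for $j\le k$.

Consider a scalar recursion $a_{k+1}=\lambda a_k+(1-\lambda)b_k$ with $0\le\lambda\le\sigma$. Convexity gives $a_{k+1}^2\le\lambda a_k^2+(1-\lambda)b_k^2$, so
\[
\sum_ka_k^2\le\frac{a_0^2}\gamma+\sum_kb_k^2 .
\]
Apply this to~\eqref{eq:q} and~\eqref{eq:p} in an eigenbasis of $W$ on the range of $\Pi$. We get
\begin{align*}
\sum_k\|\Pi q_k\|^2&\le\frac{\|q_0\|^2}\gamma+\sum_k\|L^\dagger\phi_k\|^2,\\
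\sum_k\|p_k\|^2&\le\frac{\|p_0\|^2}\gamma+\sum_k\|\Pi q_k\|^2 .
\end{align*}
By~\eqref{eq:coco}, $\|L^\dagger\phi_k\|^2\le\alpha\Gamma\ip{\phi_k}{v_k}$. Both left-hand sides are therefore at most $\Sigma=3TR_0/(2\omega)$.

In particular $p_k\to0$. Since $q_k$ is bounded, \eqref{eq:Jbound} gives $\liminf_kJ_k\ge0$. Summing~\eqref{eq:J}, we find
\[
\sum_k\|v_k\|^2\le\frac2\omega(2TR_0+\Sigma).
\]
As $Pq_k=-Pv_k$, we have $R_k\le\|p_k\|^2+\|\Pi q_k\|^2+\|v_k\|^2$. Thus
\[
\sum_{k\ge0}R_k\le\Big(\frac7\omega+\frac3{\omega^2}\Big)TR_0\le MR_0 .
\]
The same bound applies from time $k$, so $\sum_{j\ge k}R_j\le MR_k$. Hence these tail sums contract by the factor $1-1/M$ at each step. This gives the first bound in~\eqref{eq:rate}, and $R_k\le12R_j$ gives the second. By~\eqref{eq:err}, $\rho(\alpha)\le\sqrt{1-1/M}$, so $\tau(\alpha)\le2M$. For $\alpha=\widehat\alpha$, use $\omega\ge\frac12$ and~\eqref{eq:TTheta}.

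(b) The symmetric matrix $Q(-2)=4\Wb^2-2K$ is not positive definite, whereas $Q(s)\succ0$ for large negative $s$. So $Q(s)$ is singular at some $s\le-2$, and Lemma~\ref{lem:char} applies.
\end{IEEEproof}

\section{Optimality of the Certified Stepsize}
We now show that the certificate cannot be improved in order. In what follows, $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

\subsection{A Lower Bound for Each Instance}
If DGT converges quickly, then $Q(s)$ is invertible in a large punctured disk around $0$. For a general matrix polynomial, this gives no bound on the inverse. For $Q$ it gives a bound that is independent of the matrix size.

\begin{lemma}[Resolvent estimate]\label{lem:resolvent}
Let $L,K\succeq0$ be real symmetric matrices of any size. Suppose that $\ker L$ has dimension $d$ and that $K$ is positive definite on it. Suppose also that $Q(s)=(sI+L)^2+sK$ is invertible for all complex $s$ with $0<|s|\le16$. Then $Z(s)=sQ(s)^{-1}$ extends holomorphically to $s=0$, and
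\[
\|(I+L)Z(s)(I+L)\|\le C_d\qquad\text{for }|s|\le\tfrac12 .
\]
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{theorem}[Instance-wise lower bound]\label{thm:lower}
Let Assumption~\ref{ass:W} hold. For every quadratic instance in dimension $d$ and every $\alpha>0$,
\begin{equation}\label{eq:lower1}
\frac1{\alpha\mu}+\frac1\gamma+\sqrt{\frac\Gamma{\|\bar H\|}}\le C_d\,\tau(\alpha).
\end{equation}
If moreover $H_i\succeq c\bar H$ for all $i$ and some $c\in(0,1]$, then
\begin{equation}\label{eq:lower2}
T(\alpha)\le\frac{C_d}c\,\tau(\alpha).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume $\tau=\tau(\alpha)<\infty$ and let $r=1/(17\tau)$. By Lemma~\ref{lem:char}, $Q(s)$ is invertible for $0<|s|\le16r$. On $\ker L$, the form $K$ equals $\alpha\bar H\succ0$. So Lemma~\ref{lem:resolvent} applies to $L/r$ and $K/r$, whose associated function is $rZ(rs)$.

Write $Z(s)=\sum_jZ_js^j$, with real symmetric $Z_j$, and let $Y=Z_1L$. Cauchy's estimates bound the norm of $r^{j+1}(I+L/r)Z_j(I+L/r)$ by $2^jC_d$. Hence
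\begin{equation}\label{eq:cauchy}
\max\{\|Z_0\|,\ \|Y\|,\ \|LZ_2L\|\}\le C_d\tau .
\end{equation}
Comparing coefficients in $Q(s)Z(s)=sI$ gives
\begin{gather}
L^2Z_0=0,\qquad L^2Z_1+(2L+K)Z_0=I,\label{eq:c1}\\
L^2Z_2+(2L+K)Z_1+Z_0=0.\label{eq:c2}
\end{gather}
The first equation and symmetry give $Z_0=PZ_0P$. Multiplying the second by $P$ on the left gives $Z_0=(PKP)^\dagger$, so $\|Z_0\|=1/(\alpha\mu)$. Multiplying it by $L$ on the right gives $L^2Y=L$. Thus $\Pi Y=L^\dagger$ and $\|Y\|\ge1/\gamma$.

Now multiply~\eqref{eq:c2} by $Y^\top$ on the left and by $L$ on the right. This gives $Y^\top(2L+K)Y=-LZ_2L$. By~\eqref{eq:cauchy}, we have proved
\begin{equation}\label{eq:three}
\frac1{\alpha\mu}+\frac1\gamma+\|Y\|+\|K^{1/2}Y\|^2\le C_d\tau .
\end{equation}
Since $L^\dagger=Y-PY$,
\begin{equation}\label{eq:split}
\sqrt{\alpha\Gamma}=\|K^{1/2}L^\dagger\|\le\|K^{1/2}Y\|+\|K^{1/2}PY\| .
\end{equation}
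The last term is at most $(\alpha\|\bar H\|)^{1/2}\|Y\|$. Dividing by $(\alpha\|\bar H\|)^{1/2}$ and using $\|\bar H\|\ge\mu$ and~\eqref{eq:three}, we obtain~\eqref{eq:lower1}.

If $H_i\succeq c\bar H$, then $K\succeq c\alpha\,(W\otimes\bar H)\succeq c\,PKP$. The last term in~\eqref{eq:split} is then at most $c^{-1/2}\|K^{1/2}Y\|$. Hence $\alpha\Gamma\le4c^{-1}\|K^{1/2}Y\|^2$, and~\eqref{eq:three} gives~\eqref{eq:lower2}.
\end{IEEEproof}

\subsection{Solution of the Stepsize Problem}
We can now state the main result.

\begin{theorem}[Best time constant]\label{thm:main}
Let Assumption~\ref{ass:W} hold.

(a) There is a universal constant $C$ such that every scalar quadratic instance satisfies
\[
\frac\Theta C\le\inf_{\alpha>0}\tau(\alpha)\le\tau(\widehat\alpha)\le160\,\Theta .
\]

(b) Consider a quadratic instance in dimension $d$ with $H_i\succeq c\bar H$ for all $i$, where $c\in(0,1]$. Then the inequalities in (a) hold with $C_d/c$ in place of $C$. Moreover,
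\[
\frac c{C_d}\,T(\alpha)\le\tau(\alpha)\le80\,T(\alpha)\quad\text{for all }0<\alpha\le\frac{\bar\alpha}2 .
\]

(c) Fix $H_i=h_iI_d$ with mean $\bar hI_d$, where $h_i\ge c\bar h$ for all $i$, and fix $0<\mu\le\bar h$. Replace $\tau(\alpha)$ by its supremum over all costs that satisfy Assumption~\ref{ass:f} with these data. Then the conclusions of (b) hold with a universal constant in place of $C_d$.
\end{theorem}
\begin{IEEEproof}
All upper bounds are in Theorem~\ref{thm:upper}(a). By Theorem~\ref{thm:upper}(b), the lower bounds need only be checked for $\alpha<\bar\alpha$. For (a), use~\eqref{eq:lower1} with $\|\bar H\|=\mu$ and $1/(\bar\alpha\mu)\le1/(\alpha\mu)$. For (b), use~\eqref{eq:lower2} and~\eqref{eq:TTheta}.

For (c), consider the quadratic costs with Hessians $h_iI_d$ and those with Hessians $(\mu/\bar h)h_iI_d$. Both belong to the class, and both split into copies of a scalar instance. By Theorem~\ref{thm:lower} with $d=1$, the first gives the lower bound for $1/\gamma+\alpha\Gamma$ and the second gives it for $1/(\alpha\mu)$. Conclude by~\eqref{eq:TTheta}.
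\end{IEEEproof}

\begin{remark}[Other forms of DGT]\label{rem:variants}
DIGing~\cite{diging,quli} has the form \eqref{eq:q}--\eqref{eq:v} with $S=I$, $\xi=x$, and $q=\alpha y$. AugDGM~\cite{augdgm} has it with $S=W$, $\xi=u$, and $q=\alpha y$. In both cases the characteristic polynomial is again $\det Q(z-1)$. The proofs use only that $S$ is a function of $W$ with $P\preceq S\preceq I$. Theorems~\ref{thm:upper}--\ref{thm:main} therefore hold for both methods, with the corresponding $S$ in~\eqref{eq:descriptors} and with $R_\alpha=\|p\|^2+\|q\|^2$.
\end{remark}

\section{Adaptive Stepsizes Without Prior Knowledge}
The agents do not have to estimate $\Gamma$, $\bar\alpha$, $\mu$, or $\sigma$. By~\eqref{eq:rate}, a good stepsize halves the residual in $O(\Theta)$ iterations from \emph{every} state, and this can be tested. Algorithm~\ref{alg} combines the test with a doubling search, a standard device in restart schemes~\cite{restart}.

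The test needs the network-wide sums of the two terms in~\eqref{eq:R}. These can be collected over a spanning tree, with scalar messages, in a number of rounds proportional to the diameter. We count such sums separately from DGT iterations.

\begin{algorithm}[t]
\caption{DGT with residual tests.}\label{alg}
\begin{algorithmic}[1]
\State Set $u=x=0$ and $y=\nabla F(0)$.
\State With $e$ the first coordinate vector of $\mathbb R^d$, compute
\Statex \qquad$\alpha_0=N\big/\sum_ie^\top\big(\nabla f_i(e)-\nabla f_i(0)\big)$.
\For{$\ell=1,2,\dots$}
\For{$j=0,1,\dots,\ell$}
\State Set $\alpha=2^{-j}\alpha_0$.
\Repeat
\State Save the state and its residual $R_\alpha^{\rm old}$.
\State Run $2^\ell$ iterations of~\eqref{eq:dgt} (one \emph{trial}).
\Until{$R_\alpha>\frac12R_\alpha^{\rm old}$}
\State Reject the last trial: restore the saved state.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Complexity of the adaptive rule]\label{thm:adaptive}
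Let Assumptions~\ref{ass:W} and~\ref{ass:f} hold, and let $\varepsilon\in(0,1)$. The saved state of Algorithm~\ref{alg} satisfies
\[
\|x-\xs\|^2\le\varepsilon\,\alpha_0^2\|\nabla F(0)\|^2
\]
at all times after
\[
O\big(\Theta\,[\log(1/\varepsilon)+\log^2(2\Theta)]\big)
\]
iterations and $O(\log(1/\varepsilon)+\log^2(2\Theta))$ network-wide sums. The implied constants are universal. On every scalar quadratic instance, $\Theta$ may be replaced by $\inf_\alpha\tau(\alpha)$.
\end{theorem}
\begin{IEEEproof}
Assumption~\ref{ass:f} gives $\mu\le1/\alpha_0\le\|\bar H\|$. Testing~\eqref{eq:descriptors} on consensus vectors gives $\bar\alpha\le2/\|\bar H\|$, so $\widehat\alpha\le\alpha_0$. Choose $j_*\ge0$ such that $\alpha_*=2^{-j_*}\alpha_0$ lies in $(\widehat\alpha/2,\widehat\alpha]$. Then $T(\alpha_*)\le4\Theta$ and $2^{j_*}\le1/(\alpha_*\mu)\le4\Theta$.

Let $\ell_*$ be the least integer with $2^{\ell_*}\ge3840\,\Theta$, so that $j_*\le\ell_*$. For the stepsize $\alpha_*$ we have $M\le160\,\Theta$. By~\eqref{eq:rate}, no trial with indices $(\ell_*,j_*)$ is rejected. The algorithm thus never passes this pair. It rejects $O(\ell_*^2)$ trials, and each trial has $O(\Theta)$ iterations.

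Follow the residual of the saved state at the current stepsize. It starts at a value $R^{\rm in}\le\alpha_0^2\|\nabla F(0)\|^2$. Each accepted trial at least halves it. By~\eqref{eq:R}, increasing $j$ does not increase it, and passing from $\ell$ to $\ell+1$ multiplies it by at most $4^\ell$. After $n$ accepted trials,
\[
R_{\alpha_*}\le R_{\alpha_0}\le4^{\ell_*}R_\alpha\le2^{\ell_*(\ell_*+1)-n}R^{\rm in}.
\]
By~\eqref{eq:err}, $\|x-\xs\|^2\le64\Theta^2R_{\alpha_*}$. So $n=\log_2(1/\varepsilon)+O(\ell_*^2)$ accepted trials suffice. Each trial needs a bounded number of sums. The last claim follows from Theorem~\ref{thm:main}(a).
\end{IEEEproof}

\section{Special Regimes}
Below, $\asymp$ denotes equality up to universal factors.

\subsection{Complete Graph and Uniform Smoothness}
For scalar quadratics with $W=P$, we have $\Gamma=0$ and $\widehat\alpha=1/\bar h$. This is the exact optimum found in~\cite{wang}.

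If $H_i=hI_d$ for all $i$, then $\Gamma=h\sigma/\gamma^2$ and $\bar\alpha=2/h$. With $\kappa=h/\mu$,
\[
\Theta=\frac{1+\sqrt{\kappa\sigma}}{1-\sigma}+\frac\kappa2 .
\]
By Theorem~\ref{thm:main}(c) and Remark~\ref{rem:variants}, the worst-case time constant of optimally tuned DGT, DIGing, or AugDGM is therefore $\asymp\kappa+\sqrt\kappa/(1-\sigma)$. Indeed, changing $S$ changes only the power of $\sigma$ under the root. This order is never worse than $\max\{\kappa,(1-\sigma)^{-2}\}$ from~\cite{abc}, and it needs no local strong convexity. The rates in~\cite{tcx} concern a larger class of matrices, with eigenvalues down to $-\sigma$.

\subsection{Comparison With the Dispersion Certificate}
For scalar quadratics, let $\eta=\max_i|h_i/\bar h-1|$. Then $D\preceq(1+\eta)I$, so
\[
\Theta\le\frac{1+\sqrt{(1+\eta)\sigma}}{1-\sigma}+\frac{1+\eta}2 .
\]
By contrast, any radius $r$ certified by~\cite[Lemma~3]{wang} has
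\[
\frac1{1-r}>\frac{\sigma\eta^2}{(1-\sigma)^2}.
\]
To see this, use the notation of that lemma. There $r-|1-\beta|<\beta$ and $r-R_T<1-\sigma$, so its condition forces $\beta\sigma\eta^2<(1-\sigma)^2$. Also $1-r<\beta$.

\subsection{Rings and Tori: Heterogeneity Can Be Harmless}
Let $W$ be the lazy simple random walk on $(\mathbb Z/n\mathbb Z)^\nu$, with $n\ge3$ and $\nu\le3$, and take any scalar quadratic instance. The matrix $W(L^\dagger)^2$ has constant diagonal, and $\tr D=N$. The eigenvalues of $L$ are $\asymp|k|^2/n^2$, for integer vectors $k$ with entries in $(-n/2,n/2]$. Hence
\begin{align*}
\frac\Gamma\mu&\le\tr\big(DW(L^\dagger)^2\big)=\tr\big(W(L^\dagger)^2\big)\\
&\le Cn^4\sum_{k\in\mathbb Z^\nu\setminus\{0\}}|k|^{-4}\le\frac{C'}{\gamma^2}.
\end{align*}
Since $w_{ii}=\frac12$, we also have $\|D^{1/2}WD^{1/2}\|\asymp\max_ih_i/\bar h$. Theorem~\ref{thm:main}(a) gives
\[
\inf_\alpha\tau(\alpha)\asymp\frac1{1-\sigma}+\max_i\frac{h_i}{\bar h}.
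\]
For $\nu\le2$ the second term is at most $N=O(1/\gamma)$. On these graphs, no choice of curvatures changes the order of the best time constant.

\subsection{A Weakly Attached Agent: Placement Matters}
Let $N\ge4$, and let $\Pi'$ be the orthogonal projector onto the vectors with zero sum and zero first entry. Take $L=\frac1N\Pi+\frac12\Pi'$. Then $W=I-L$ satisfies Assumption~\ref{ass:W} with $\gamma=1/N$. Its slowest unit eigenvector $a$ has $a_1^2=1-1/N$ and $a_i^2=1/(N(N-1))$ for $i\ge2$.

Give one agent curvature $N$ and the others curvature $1$. Then $\bar h\in[1,2]$, $h_i\ge\bar h/2$, and $1/\bar\alpha\le N/2$. Moreover $SL^\dagger=\sqrt{N^2-N}\,aa^\top+b\,\Pi'$ with $0\le b\le2$.

If the stiff agent is agent~1, then $\Gamma\asymp N^3$ and $\inf_\alpha\tau\asymp N^{3/2}$. If it is agent~2, then $\Gamma\asymp N^2$ and $\inf_\alpha\tau\asymp N$. The two instances have the same $W$ and the same curvature values, hence the same $\sigma$, $\eta$, and $\bar h$.

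No single stepsize serves both. By~\eqref{eq:lower2}, a stepsize $\alpha$ loses a factor of order at least $\alpha N^{3/2}$ on the first instance and $1/(\alpha N)$ on the second. Any constant-stepsize rule that ignores the placement therefore loses a factor of order at least $N^{1/4}$ on one of them.

\section{Conclusion}
For lazy weights, the quantity $\Theta$ gives the best time constant of DGT on every scalar quadratic instance, up to a universal factor. It also certifies convergence for smooth convex costs with a strongly convex average, and it can be attained adaptively.

Three limitations remain. We do not treat consensus matrices with negative eigenvalues. The constant in the lower bound comes from Harnack's inequality and Levinson's theorem, and we have not evaluated it. Finally, beyond scalar quadratics, our proof that $\Theta$ is tight requires each local curvature to dominate a fixed multiple of the mean.

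\appendix[Proof of Lemma~\ref{lem:resolvent}]
We use the following classical result~\cite{levinson,domar}.

\smallskip
\noindent\textit{Levinson's log-log theorem.}
Let $\mathsf m:(0,1)\to[e,\infty)$ be nonincreasing, with $\int_0^1\log\log\mathsf m(t)\,dt<\infty$. Consider all functions $g$ that are holomorphic on the square $\mathcal S=\{|\operatorname{Re}s|<1,\ |\operatorname{Im}s|<1\}$ and satisfy $|g(s)|\le\mathsf m(|\operatorname{Im}s|)$ for $\operatorname{Im}s\ne0$. This family is uniformly bounded on each compact subset of $\mathcal S$.
\smallskip

Invertibility on the real axis will show that $K$ is close to a matrix of controlled rank. A determinant then bounds $Z$ away from the axis, as in classical resolvent estimates for nonselfadjoint operators~\cite{gk}. Levinson's theorem carries the bound across the axis.

\subsubsection*{Holomorphy}
We have $Z(s)^{-1}=(sI+L)^2/s+K$. Write this matrix in blocks along $\ker L$ and its orthogonal complement, and multiply the second block row by $s$. The result is a polynomial in $s$. At $s=0$ it is block triangular, and its diagonal blocks are the compression of $K$ to $\ker L$ and the restriction of $L^2$ to the complement. Both are invertible. Hence $Z$ is holomorphic for $|s|<16$.

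\subsubsection*{Inertia}
For $0<t\le16$, the symmetric matrix $Q(-t)=(L-tI)^2-tK$ is invertible, so its inertia does not depend on $t$. For small $t$ it is negative definite on $\ker L$ and positive definite on the complement. Thus it has exactly $d$ negative eigenvalues. For each $t\in(0,16]$ there is therefore a subspace $\mathcal X_t$ of codimension $d$ with
\begin{equation}\label{eq:inertia}
\|K^{1/2}x\|\le t^{-1/2}\|(L-tI)x\|\qquad(x\in\mathcal X_t).
\end{equation}

\subsubsection*{Low-rank splitting}
Fix $s_0\in\mathcal S$ off the real axis and put $\delta=|\operatorname{Im}s_0|/2<\frac12$. Let $n=\lceil512/\delta^2\rceil$ and $t_i=16i^2/n^2$ for $0\le i\le n$. Let $P_i$ be the spectral projector of $L$ for $(t_{i-1},t_i]$, with the eigenvalue $0$ included in $P_1$. Set $P_{\rm lo}=\sum_{i=1}^nP_i$, $P_{\rm hi}=I-P_{\rm lo}$, and
\[
\Xi=\tfrac12\delta^2P_{\rm lo}+\tfrac14L^2P_{\rm hi}\succ0 .
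\]
The conditions $P_ix\in\mathcal X_{t_i}$ for all $i$ and $P_{\rm hi}x\in\mathcal X_{16}$ define a subspace of codimension at most $m=d(n+1)$. Note that $(t_i-t_{i-1})/\sqrt{t_i}\le8/n$. On this subspace, \eqref{eq:inertia} and the Cauchy--Schwarz inequality give
\[
\|K^{1/2}x\|\le\frac8{\sqrt n}\|P_{\rm lo}x\|+\frac14\|LP_{\rm hi}x\| ,
\]
and so $x^\top Kx\le\frac12x^\top\Xi x$. Hence $\Xi^{-1/2}K\Xi^{-1/2}$ has at most $m$ eigenvalues above $\frac12$. Its spectral decomposition gives
\[
K=K_0+UU^\top,\qquad0\preceq K_0\preceq\tfrac12\Xi,
\]
where $U$ has $m$ columns, some of which may be zero.

\subsubsection*{Bound away from the real axis}
Let
\[
\Omega=\{s:\ |s|<2,\ \operatorname{dist}(s,(-\infty,0])>\delta\}
\]
and $\Psi(s)=(sI+L)^2/s+K_0$. For $s\in\Omega$ and $\lambda\ge0$, the number $|s+\lambda|^2/|s|$ is at least $\delta^2/2$. If $\lambda>16$, it is at least $\lambda^2/4$. Thus $\|\Xi^{1/2}s(sI+L)^{-2}\Xi^{1/2}\|\le1$, and a Neumann series gives $\|\Xi^{1/2}\Psi(s)^{-1}\Xi^{1/2}\|\le2$.

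Put $\Psi_1=\Psi(1)$. We have $(I+L)^2\preceq\Psi_1\preceq600\,\delta^{-2}\Xi$. So the matrix $X(s)=\Psi_1^{1/2}\Psi(s)^{-1}\Psi_1^{1/2}$ satisfies
\[
X(1)=I,\qquad\|X(s)\|\le\Lambda:=1200\,\delta^{-2}\quad\text{on }\Omega .
\]
Let $V=\Psi_1^{-1/2}U$ and $O=(I+V^\top V)^{-1/2}$, and define the $m\times m$ matrix
\[
\mathcal F(s)=O\big(I+V^\top X(s)V\big)O .
\]
The matrix obtained by stacking $O$ on $VO$ is an isometry. Hence $\|VO\|\le1$, $\|\mathcal F(s)\|\le\Lambda$, and $\mathcal F(1)=I$. Both $\Psi(s)$ and $\Psi(s)+UU^\top=Q(s)/s$ are invertible on $\Omega$, so $\mathcal F(s)$ is invertible there. Consequently
\[
\psi(s)=m\log\Lambda-\log|\det\mathcal F(s)|
\]
is nonnegative and harmonic on $\Omega$, with $\psi(1)=m\log\Lambda$. All singular values of $\mathcal F$ are at most $\Lambda$, which gives $\|\mathcal F(s)^{-1}\|\le e^{\psi(s)}$.

Join $s_0$ to $1$ by the polygon through $\operatorname{Re}s_0\pm\mathrm i$ and $1\pm\mathrm i$, with the sign of $\operatorname{Im}s_0$. On the first segment, the distance to $\partial\Omega$ is at least $|\operatorname{Im}s|/2$. On the other two it is at least $\frac12$. Harnack's inequality, applied along a chain of $O(\log(1/\delta))$ disks, gives
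\[
\psi(s_0)\le\delta^{-k}\,m\log\Lambda
\]
for a universal $k$. By the Woodbury identity,
\[
\Psi_1^{1/2}Z\Psi_1^{1/2}=X-X\,VO\,\mathcal F^{-1}\,OV^\top X .
\]
Since $(I+L)^2\preceq\Psi_1$ and $m=O(d\,\delta^{-2})$, we conclude that
\begin{align*}
\|(I+L)Z(s_0)(I+L)\|&\le\Lambda+\Lambda^2e^{\psi(s_0)}\\
&\le\exp\big(C_d\,|\operatorname{Im}s_0|^{-k-3}\big).
\end{align*}

\subsubsection*{Crossing the axis}
The last bound holds for every nonreal $s_0\in\mathcal S$. Take $C_d\ge1$. The majorant $\mathsf m(t)=\exp(C_dt^{-k-3})$ depends only on $d$, and $\log\log\mathsf m$ is integrable. Apply Levinson's theorem to the functions $g(s)=b^*(I+L)Z(s)(I+L)a$, where $a$ and $b$ are unit vectors. They are bounded on the disk $|s|\le\frac12$ by a constant that depends only on $d$. This proves the lemma.\hfill\IEEEQED

\end{document}
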